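# Standard Errors for Nonparametric Regression with Nonstationary Regressors: Limit Theory and a Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chu, Jacho-Chávez and Linton (2020) derived normal limits for five estimators of the variance of the Nadaraya-Watson estimator, for i.i.d. data with sub-exponential errors. We extend these limits to dependent and nonstationary data, using only fourth moments and replacing the design density by a sum of predictive densities. In particular, let each regressor be an arbitrary function of the past plus an independent innovation with Lipschitz log-density. Let the standardized errors be i.i.d. with nondegenerate squares, and let the local sample size diverge. Then the normal limits hold for every such feedback rule, outside a set of evaluation points of vanishing measure in any bounded region, if and only if $h_n^d\log\log n\to0$. Exceptional points can occur, and we give three conditions that exclude them. For i.i.d. data, the limits hold with exact centring whenever $h_n\to0$ and $nh_n^d\to\infty$.

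**KEYWORDS** Nonparametric Regression; Standard Errors; Nonstationarity; Random Norming; Bootstrap

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20; 62M10

## 1. Introduction

Kernel standard errors are computed by the same formulas whether the regressor is a cross-section, an integrated series, or a policy variable that reacts to past outcomes. This paper asks when their sampling distribution is also the same.

We work with the model

$$Y_i=m(X_i)+\epsilon_i,\qquad \epsilon_i=\sigma(X_i)e_i,\qquad X_i\in\mathbb R^d,\quad i=1,\dots,n,\tag{1.1}$$

and the Nadaraya-Watson (NW) estimator $\hat m$ with kernel $K$ and bandwidth $h=h_n$. For i.i.d. data with design density $f$, the asymptotic variance of $\sqrt{nh^d}\,\hat m(x)$ is $v(x)=\sigma^2(x)\int K^2/f(x)$. Chu, Jacho-Chávez and Linton (2020), henceforth CJL, obtain central limit theorems for five residual-based estimators of $v(x)$. They conjecture extensions to weakly dependent and locally stationary data. They leave open the globally nonstationary case, where the variance being estimated is itself random.

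We treat these cases together. Let $p_i$ be the density of $X_i$ given the past, and replace $nh^df(x)$ by the random local sample size $N=h^d\sum_ip_i(x)$. There are three results.

First, the estimators have the same normal limits as in the i.i.d. case under local regularity conditions and an information condition (Theorems 1 and 2). The information condition says that observations near $x$ reveal little about a consistent approximation to $N$. For i.i.d. data, these theorems replace the exponential moments of CJL by fourth moments. With exact centring they need no derivatives and allow every bandwidth with $h\to0$ and $nh^d\to\infty$.

Second, if the predictive densities are smooth enough, the information condition holds at most points $x$, whatever the dynamics of the regressor (Theorem 3). For innovations with Lipschitz log-density, $h^d\log\log n\to0$ is necessary and sufficient for the limits to hold at most points under all feedback rules with $N\to\infty$ (Theorem 4). No stationarity, mixing, Markov structure or local time limit is assumed, and $N$ need not have a deterministic order of magnitude.

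Third, we give conditions for validity at a prescribed point (Theorem 5). One of them covers integrated regressors with a random initial level and increments of arbitrary memory.

### 1.1. Literature Review

Robinson (1983) showed that kernel estimators keep their i.i.d. limits under weak dependence, and Vogt (2012) treated locally stationary series. Fan and Yao (1998) studied residual-based conditional variance estimators for stationary mixing data. Centring kernel sums at predictive densities is a device used by Wu and Mielniczuk (2002).

The distribution theory that we know for nonstationary regressors proceeds class by class. Karlsen and Tjøstheim (2001) estimate the conditional mean and variance of null recurrent Markov chains under a tail condition on return times. Wang and Phillips (2009a,b) use local time limits, and their second paper includes a limit law for an estimator of a constant error variance. Duffy (2020) obtains normality of the NW $t$-ratio uniformly in an autoregressive root, and Duffy and Kasparis (2021) add weakly nonstationary processes. Our results do not contain all of these. In particular, we do not verify our assumptions under the endogeneity allowed by Wang and Phillips (2009b). Delattre and Gaïffas (2011) dispense with ergodicity, but obtain rates rather than limit laws.

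Several tools come from elsewhere. Enlarging the filtration to handle a random norming appears in Hall and Heyde (1980, Theorem 3.4); Bibaut and Kallus (2024) discuss its use in adaptive experiments. Bounding the cost of an enlargement by entropy goes back to Yor (1985), and Russo and Zou (2016) bound selection bias in a related way. Theorem 5(b) plays the role of the martingale limit theorem of Wang (2014). The step added here is to localize the entropy in space: the total is of order $\log\log n$, and it is shared among many kernel windows.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendices.

## 2. Estimators of the Variance

Put $U_i=(X_i-x)/h$, $\mu_k=\int K^k$, and

$$w_i(z)=\frac{K((X_i-z)/h)}{\sum_jK((X_j-z)/h)},\quad \hat m(z)=\sum_iw_i(z)Y_i,\quad \hat\epsilon_i=Y_i-\hat m(X_i),\quad \hat\sigma^2(z)=\sum_iw_i(z)\hat\epsilon_i^2.$$

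Ratios with zero denominator are set to zero. Let $\hat\sigma^2_{-i}$ be $\hat\sigma^2$ with the $i$th term deleted from its numerator and denominator. The first four estimators of CJL are $\hat v_{n,l}=nh^d\hat V_l$, where

$$\hat V_1=\sum_iw_i^2(x)\hat\epsilon_i^2,\qquad \hat V_2=\frac{\mu_2\hat\sigma^2(x)}{\sum_iK(U_i)},\tag{2.1}$$

$$\hat V_3=\hat\sigma^2(x)\sum_iw_i^2(x),\qquad \hat V_4=\sum_iw_i^2(x)\hat\sigma^2_{-i}(X_i).\tag{2.2}$$

The fifth is a wild bootstrap estimator. Let $\tilde\epsilon_i=\hat\epsilon_i-\bar\epsilon$, where $\bar\epsilon$ is any statistic that is $o_p(1)$. Zero is allowed, as is the mean residual when it has this property. Let $v_i$ be i.i.d. and independent of the data, with mean zero, variance one and $\kappa_v=Ev_i^4-1\in(0,\infty)$. Let $\hat\epsilon_i^*$ be the NW residuals of $Y_i^*=\hat m(X_i)+v_i\tilde\epsilon_i$. The estimator and its centring are

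$$\hat V_5^*=\sum_iw_i^2(x)\hat\epsilon_i^{*2},\qquad \hat V_5=\sum_iw_i^2(x)(\tilde\epsilon_i^2+\hat b_i^2),\tag{2.3}$$

where $\hat b_i=\hat m(X_i)-\sum_jw_j(X_i)\hat m(X_j)$. The term $\hat b_i^2$, absent in CJL, accommodates rough $m$ and large bandwidths.

## 3. Main Results

Throughout, $C_0$ is a generic constant and $B_r$ is the closed ball of radius $r$ about the origin. Write $B=B_3$, $W=x+hB$ and $I_i=1\{X_i\in W\}$. The pairs $(X_i,e_i)$ are adapted to a filtration $(\mathcal F_i)_{i\le n}$. The data, the filtration, $m$ and $\sigma$ may depend on $n$, and $h$ is deterministic.

Fix a lag $q\ge1$. Usually $q=1$, but autoregressions need a longer lag. Let $P_i$ be the conditional law of $(X_i,e_i)$ given $\mathcal F_{i-q}$, and suppose that its first marginal has a finite, jointly measurable density $p_i$. Define

$$\Lambda_n(z)=\sum_{i=1}^np_i(z),\qquad N=N_n(x)=h^d\Lambda_n(x),\qquad \lambda(u)=\frac{\Lambda_n(x+hu)}{\Lambda_n(x)}.$$

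Let $\nu$ be the random measure on $B\times\mathbb R$ given by

$$\nu(\psi)=N^{-1}\sum_iE[I_i\psi(U_i,e_i)\mid\mathcal F_{i-q}].$$

Its first marginal is $\lambda(u)\,du$.

**Assumption 3.1.** $K$ is Lipschitz, vanishes outside $B_1$, and satisfies $K(u)=K(-u)$ and $\int K=1$.

**Assumption 3.2.** $h\to0$, $\sup_W|m-m(x)|\to0$, and $\sup_W|\sigma-\sigma_0|\to0$ for a constant $\sigma_0>0$.

**Assumption 3.3.** $N\to_p\infty$, $\int_B|\lambda-1|\to_p0$, $\max_iP_i(W\times\mathbb R)\to_p0$, and $\sum_iI_iI_{i+r}=o_p(N)$ for $1\le r<q$.

**Assumption 3.4.** $\nu(e^41\{|e|>c_n\})\to_p0$ whenever $c_n\to\infty$. With $\kappa_1=0$, $\kappa_2=1$ and some constants $\kappa_3,\kappa_4$,

$$\sup_{|g|\le1}\big|\nu\big(g(u)(e^j-\kappa_j)\big)\big|=\begin{cases}o_p(N^{-1/2}),&j=1,2,\\ o_p(1),&j=3,4.\end{cases}$$

For fixed $m$ and $\sigma$, Assumption 3.2 asks only for continuity at $x$ and $\sigma(x)>0$. The last part of Assumption 3.3 excludes clusters such as duplicated observations, and is void when $q=1$. Given Assumption 3.3, Assumption 3.4 holds if $e_i$ is independent of $(\mathcal F_{i-q},X_i)$ and has a fixed standardized law with four moments. Since it restricts only averages over time, it also allows serial correlation and changing volatility.

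**Assumption 3.5.** There is a countably valued random variable $T=T_n$, possibly on an extended probability space, and a function $\tilde N$ of $T$, such that $\tilde N/N\to_p1$ and

$$\mathcal I_n=\sum_i\int_{W\times\mathbb R}\Big(\sqrt{dP_i'}-\sqrt{dP_i}\Big)^2\to_p0.$$

Here $P_i'$ is the conditional law of $(X_i,e_i)$ given $\mathcal F_{i-q}$ and $T$.

This is the information condition. Theorems 3–5 replace it by conditions on the design.

To define the centring, put $m_h(u)=m(x+hu)$ and $\sigma_h(u)=\sigma(x+hu)$. For $u\in B_2$, let

$$F(u)=\int K(v-u)\lambda(v)\,dv,\qquad \mathcal Sg(u)=\frac{\int K(v-u)g(v)\lambda(v)\,dv}{F(u)},\qquad R=\sigma_h^2+(m_h-\mathcal Sm_h)^2.$$

Set $\bar m=\mathcal Sm_h(0)$ and

$$\bar v_1=\frac{\int K^2R\lambda}{F(0)^2},\quad \bar v_2=\frac{\mu_2\,\mathcal SR(0)}{F(0)},\quad \bar v_3=\frac{\mathcal SR(0)\int K^2\lambda}{F(0)^2},\quad \bar v_4=\frac{\int K^2(\mathcal SR)\lambda}{F(0)^2}.$$

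Under Assumptions 3.1–3.3, each $\bar v_l$ tends in probability to $\mu_2\sigma_0^2$. The vector $Z_n=Z_n(x)$ has coordinates

$$Z_{n,0}=\sqrt N\,\{\hat m(x)-\bar m\},\qquad Z_{n,l}=\sqrt N\,(N\hat V_l-\bar v_l),\quad l=1,\dots,4.$$

Define the kernels

$$L_1=K^2,\quad L_2=L_3=\mu_2K,\quad L_4=K^2*K,\qquad D_1=D_3=D_4=K^2-2\mu_2K,\quad D_2=-\mu_2K.$$

The limiting covariance matrix $\Omega$ has entries, for $1\le k,l\le4$,

$$\Omega_{00}=\sigma_0^2\mu_2,\qquad \Omega_{0l}=\sigma_0^3\kappa_3\int KL_l,\qquad \Omega_{kl}=\sigma_0^4\Big\{(\kappa_4-1)\int L_kL_l+\int D_kD_l\Big\}.$$

**Theorem 1.** *Under Assumptions 3.1–3.5, $Z_n\to_d\mathcal N(0,\Omega)$. In particular, $\{\hat m(x)-\bar m\}/\hat V_l^{1/2}\to_d\mathcal N(0,1)$ for $l=1,\dots,4$.*

**Theorem 2.** *Under Assumptions 3.1–3.5, the conditional law of $N^{3/2}(\hat V_5^*-\hat V_5)$ given $\mathcal F_n$ converges weakly in probability to $\mathcal N(0,\sigma_0^4\kappa_4\mu_4\kappa_v)$.*

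Let $\rho_n(x)$ be the bounded Lipschitz distance between the law of $Z_n(x)$ and $\mathcal N(0,\Omega(x))$.

**Theorem 3.** *Let $A\subset\mathbb R^d$ be a bounded Borel set and let $\delta_n\in(0,1]$. Suppose that, for almost every $x\in A$, Assumptions 3.1–3.4 hold and*

$$\sup_{|z-x|\le\delta_n}\Big|\frac{\Lambda_n(z)}{\Lambda_n(x)}-1\Big|\to_p0,\qquad (h/\delta_n)^d\log\log n\to0.\tag{3.1}$$

*Then $\int_A\rho_n(x)\,dx\to0$. The same holds for the expected bounded Lipschitz distance between the two laws in Theorem 2.*

For the next result, take $q=1$ and consider the *feedback model*

$$X_i=g_i+\zeta_i,\qquad g_i=g_{n,i}\ \text{ any }\mathcal F_{i-1}\text{-measurable vector}.\tag{3.2}$$

Here $\zeta_i$, $e_i$ and $\mathcal F_{i-1}$ are mutually independent. The $\zeta_i$ have a fixed density $\varphi$ with $\log\varphi$ Lipschitz on $\mathbb R^d$, as for the Student, logistic and Laplace laws. The $e_i$ have a fixed law with mean zero, variance one and $1<Ee_i^4<\infty$. The functions $m$ and $\sigma>0$ are fixed and continuous. Call the rule $(g_{n,i})$ *admissible* if $N_n(x)\to_p\infty$ for one, and hence every, $x$.

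**Theorem 4.** *In the feedback model, suppose that Assumption 3.1 holds, $h\to0$ and $nh^d\to\infty$. Let $A$ be a bounded Borel set of positive measure.*

*(a) $\int_A\rho_n(x)\,dx\to0$ for every admissible rule if and only if*

$$h^d\log\log n\to0.$$

*The same equivalence holds for each coordinate of $Z_n$ separately.*

*(b) For any given $x$, there is an admissible rule under which $P\{Z_{n,1}(x)>0\}\to5/8$.*

By part (b), a result at a prescribed point needs some restriction on the dynamics.

**Theorem 5.** *Suppose that Assumption 3.3 holds at $x$. Then each of the following conditions implies Assumption 3.5 at $x$.*

*(a) $\Lambda_n(x)/a_n\to_p1$ for some constants $a_n$.*

*(b) There are vectors $\zeta_i$, $i\le n$, with a fixed law of mean zero and finite variance, such that $\zeta_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. For some constants $a_n$, the variables $\Lambda_n(x)/a_n$ and $\mathbb W_n(s,t)=n^{-1/2}\sum_{ns<i\le nt}\zeta_i$, $s<t\le1$, converge jointly in finite-dimensional distributions to $\mathcal L$ and the increments of a Brownian motion. The limit $\mathcal L\in(0,\infty)$ is a measurable function of those increments.*

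*(c) Condition (3.1) holds at $x$, $X_i=X_0+X_i^\circ$, and $\mathcal F_i=\sigma(X_0)\vee\mathcal F_i^\circ$. Here $(X_i^\circ,e_i)$ is adapted to $(\mathcal F_i^\circ)$, with predictive densities $p_i^\circ$, and $p_i=p_i^\circ(\cdot-X_0)$. The initial level $X_0$ has a fixed density and is independent of $\mathcal F_n^\circ$.*

With more smoothness, the centring takes its familiar form. Put $\ell=\Lambda_n/\Lambda_n(x)$ and $[a;g]=\frac12\int a(u)\,u^\top\nabla^2g(x)u\,du$. With $\beta_0=[K;\sigma^2\ell]-\sigma^2(x)[K;\ell]$, define

$$\beta_1=[K^2;\sigma^2\ell]-2\mu_2\sigma^2(x)[K;\ell],\qquad \beta_l=\mu_2\beta_0+\sigma^2(x)[D_l;\ell]\ \ (l=2,3),\qquad \beta_4=\beta_1+\mu_2\beta_0.$$

**Corollary 1.** *Let Assumptions 3.1–3.5 hold with fixed $m$ and $\sigma$. On a neighbourhood of $x$, let $m$ be Hölder of order $s\in(0,2]$, and let $\sigma^2$ and $\ell$ have Lipschitz second derivatives, the $C^{2,1}$ norm of $\ell$ being $O_p(1)$. If $N(h^6+h^{4s})\to_p0$, then $\bar v_l$ may be replaced by $\mu_2\sigma^2(x)+h^2\beta_l$ in Theorem 1, and $\hat b_i^2$ may be omitted in Theorem 2.*

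For i.i.d. data, $N=nh^df(x)$ and Theorem 5(a) applies. Assumptions 3.2–3.4 then hold under the following conditions:

- $h\to0$ and $nh^d\to\infty$;
- $f$, $m$, $\sigma$ and the third and fourth conditional moments of $e_i$ are continuous at $x$, with $f(x),\sigma(x)>0$;
- $e_i^4$ is conditionally uniformly integrable near $x$.

Corollary 1 becomes

$$\sqrt{nh^d}\,\{\hat v_{n,l}-v(x)-h^2\beta_l/f(x)\}\to_d\mathcal N\big(0,\Omega_{ll}/f^3(x)\big),$$

and $\Omega_{ll}/f^3(x)$ is the variance $s_l(x)$ of CJL. At $h\asymp n^{-1/(d+4)}$, any $s>1$ suffices, whereas CJL assume that $m$ has Lipschitz second derivatives.

Two details differ from their statements. First, their bound $nh^{d+8}\to0$ is not by itself enough to stop the centring at order $h^2$. If $f$ and $m$ are constant near $x$ and $\sigma^2(z)=1+|z-x|^3$ there, then $\beta_1=0$ but $\bar v_1=\mu_2+h^3\int|u|^3K^2$. Hence $nh^{d+6}\to0$ is needed. Second, their printed $\beta_3$ has an extra factor $\mu_2$ on its second term, and their $\beta_4$ omits the term in $\nabla f$ and $\nabla\sigma^2$ that comes from $\beta_0$.

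The variances can be partly ranked for every error law. If $K\ge0$, Young's and Jensen's inequalities give $\int(K^2*K)^2\le\mu_2^3\le\mu_4$. Therefore

$$\Omega_{44}\le\Omega_{33}\le\Omega_{11}$$

for every design covered above, stationary or not.

## 4. Examples

Assumption 3.1 and $h\to0$ are maintained throughout this section.

**Stationary and locally stationary series.** Let $q=1$, $p_i\le C_0$ and $nh^d\to\infty$, and let $m$ be continuous at $x$. Suppose that $\sum_iE[I_i|\epsilon_i|^{4+\delta}]=O(nh^d)$ for some $\delta>0$. Put

$$\alpha_{n,j}(z)=n^{-1}\sum_ip_i(z)E[\epsilon_i^j\mid\mathcal F_{i-1},X_i=z].$$

Assume that $\sup_WE|\alpha_{n,j}-\alpha_j|$ is $o((nh^d)^{-1/2})$ for $j=0,1,2$ and $o(1)$ for $j=3,4$. Here the $\alpha_j$ are nonrandom and continuous at $x$, with $\alpha_1=0$ and $\alpha_0(x),\alpha_2(x)>0$. For stationary data, these rates hold if the summands have absolutely summable autocovariances, uniformly in $z$.

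Substitution gives Assumptions 3.2–3.4 with $\sigma^2=\alpha_2/\alpha_0$, and Theorem 5(a) applies. Moreover, $\Lambda_n$ may be replaced by $n\alpha_0$ throughout. The target is $\mu_2\alpha_2/\alpha_0^2$. With $\alpha_0=\int_0^1f_t\,dt$ and $\alpha_2=\int_0^1\sigma^2(\cdot,t)f_t\,dt$, this is the locally stationary formula anticipated by CJL.

**Gaussian innovations.** Let $\varphi$ in (3.2) be a nondegenerate Gaussian density, and suppose that $N\to_p\infty$. For large $C_0$, the terms with $|g_i-x|>C_0\sqrt{\log n}$ contribute $o(1)$ to $\Lambda_n$ near $x$. The other terms have logarithmic gradient $O(\sqrt{\log n})$. So (3.1) holds with $\delta_n=(\log n)^{-3/4}$ whenever $h=O(1/\log n)$. For such bandwidths, Theorem 3 applies to every feedback rule, on bounded sets where $N_n(x)\to_p\infty$.

**Integrated regressors.** In (3.2), let $X_i=X_0+\sum_{j\le i}(\zeta_j+\gamma_j)$, where $\gamma_j$ is any function of earlier innovations and errors. Let $X_0$ have a density and be independent of all innovations and errors. If $h^d\log\log n\to0$, Theorem 5(c) gives Theorems 1 and 2 at every $x$ with $N_n(x)\to_p\infty$. The increments may have long memory or infinite variance. For a fixed initial value, Theorem 5(b) applies whenever $\Lambda_n(x)$ has a joint local time limit of the kind stated there.

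**Nonparametric autoregression.** Let $X_i=Y_{i-1}$, with the recursion started at $Y_{-1}$. Let $m$ and $\sigma$ be continuous with $\inf\sigma>0$. Let the $e_i$ be i.i.d., standardized and independent of the past, with four moments and a Lipschitz log-density. For $q=2$, the $p_i$ are bounded and uniformly log-Lipschitz, and

$$E[I_iI_{i+1}\mid\mathcal F_{i-2}]\le C_0h\,P_i(W\times\mathbb R).$$

Lemma 1(a) then gives the last part of Assumption 3.3. If $h\log\log n\to0$, Theorem 3 applies on bounded sets where $N_n(x)\to_p\infty$, with no further condition on recurrence.

## 5. Conclusions

The limit laws of kernel standard errors depend little on the dynamics of the regressor once the design density is replaced by the sum of predictive densities. In the feedback model, a rule can distort them at a chosen point. It can do so on a set of non-vanishing measure exactly when $h^d\log\log n$ fails to tend to zero, and therefore never at polynomial bandwidths. Our results concern deterministic bandwidths and Lipschitz kernels, and we have not studied finite-sample accuracy.

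## A. Proof of Main Theorems

Write $K_v=K(\cdot-v)$ and $\eta=e^2-1$. On $B\times\mathbb R$, define

$$\hat\nu=N^{-1}\sum_iI_i\delta_{(U_i,e_i)},\qquad \nu^0=\lambda(u)\,du\otimes\mathcal N(0,1),\qquad G=\sqrt N(\hat\nu-\nu^0).$$

Only the first two moments of the Gaussian factor are used. Let $\mathcal K$ be the class of finite products of the functions $k_v=K_v/(2\|K\|_\infty)$, $v\in B$, including the empty product $1$. Lemma 3 controls $G$ on this class.

**Proof of Theorem 1.** By location and scale equivariance, take $m(x)=0$ and $\sigma_0=1$. Put $y=m_h(u)+\sigma_h(u)e$ and $\mathcal K_0=\{K^2\}\cup\{K_v:v\in B_1\}$. Members of $\mathcal K_0$ vanish outside $B_2$.

*Step 1: random coefficients.* Let $\mathcal A$ consist of the functions on $B_2$ of the form

$$a=\sum_{r\ge0}\int_{B^r}k_{v_1}\cdots k_{v_r}\,\alpha_r(dv),$$

where the $\alpha_r$ are signed measures with summable total variations. Let $\|a\|_{\mathcal A}$ be the infimum of $\sum_r|\alpha_r|(B^r)$ over such representations. This is a Banach algebra with unit.

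Since $\mathcal K$ is closed under products, Fubini's theorem and Lemma 3(a) give

$$\sup_{k\in\mathcal K_0}|G(akwe^j)|\le\|a\|_{\mathcal A}\,\|w\|_\infty\,O_p(1),\qquad j=0,1,2,\tag{A.1}$$

for deterministic $w=w_n(u)$ and arbitrary random $a\in\mathcal A$.

We have $\|F-1\|_{\mathcal A}\le C_0\int_B|\lambda-1|=o_p(1)$, so a Neumann series gives $\|1/F\|_{\mathcal A}=O_p(1)$. Hence $\|\mathcal Sg\|_{\mathcal A}\le O_p(1)\|g\|_\infty$ simultaneously for all bounded $g$. Extend $R$ by $1$ outside $B_2$, which does not change $\mathcal SR$ on $B_1$. Then

$$\|\mathcal Sm_h\|_{\mathcal A}=o_p(1),\qquad\|\mathcal SR-1\|_{\mathcal A}=o_p(1).\tag{A.2}$$

*Step 2: the regression estimator.* By Lemma 3(a), uniformly over $v\in B_2$,

$$\hat F(v):=\hat\nu(K_v)=F(v)+N^{-1/2}G(K_v)=1+o_p(1)$$

and

$$\Theta(v):=\sqrt N\{\hat m(x+hv)-\mathcal Sm_h(v)\}=\frac{G(K_vy)-\mathcal Sm_h(v)G(K_v)}{\hat F(v)}=G(K_ve)+o_p(1).$$

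Thus $\Theta$ is uniformly $O_p(1)$ and asymptotically equicontinuous.

Any random function $\Xi$ with these two properties satisfies, uniformly over $k\in\mathcal K_0$,

$$\hat\nu(k\Xi e)=o_p(1),\qquad\hat\nu(k\Xi)=\int k\Xi\,du+o_p(1).\tag{A.3}$$

To see this, approximate $k\Xi$ by constants on the cells $C$ of a fixed finite partition. Lemma 3(a) and Assumption 3.3 give $\hat\nu(1_Ce)\to_p0$, $\hat\nu(1_C)\to_p|C|$ and $\hat\nu(1+e^2)=O_p(1)$. Then let the mesh tend to zero.

*Step 3: squared residuals.* Put $Q=(y-\mathcal Sm_h)^2$ and $\hat Q=\{y-\hat m(x+hu)\}^2$. Uniformly on $B_2$, $|y-\mathcal Sm_h-e|\le o_p(1)(1+|e|)$. Therefore (A.3) gives

$$\sqrt N\,\hat\nu\big(k(\hat Q-Q)\big)=-2\hat\nu\big(k(y-\mathcal Sm_h)\Theta\big)+N^{-1/2}\hat\nu(k\Theta^2)=o_p(1).$$

Also,

$$Q-e^2=m_h^2+2m_h\sigma_he+(\sigma_h^2-1)e^2-2y\,\mathcal Sm_h+(\mathcal Sm_h)^2,$$

so $G(k(Q-e^2))=o_p(1)$ by (A.1) and (A.2). Since $\nu^0(kQ)=\int kR\lambda$, uniformly over $k\in\mathcal K_0$,

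$$\sqrt N\Big\{\hat\nu(k\hat Q)-\int kR\lambda\Big\}=G(ke^2)+o_p(1).\tag{A.4}$$

Put $\hat s(v)=\hat\sigma^2(x+hv)=\hat\nu(K_v\hat Q)/\hat F(v)$. It follows that, uniformly over $v\in B_1$,

$$\sqrt N\{\hat s(v)-\mathcal SR(v)\}=G(K_v\eta)+o_p(1).\tag{A.5}$$

*Step 4: the four estimators.* By definition,

$$N\hat V_1=\frac{\hat\nu(K^2\hat Q)}{\hat F(0)^2},\qquad N\hat V_2=\frac{\mu_2\hat s(0)}{\hat F(0)},\qquad N\hat V_3=\frac{\hat s(0)\hat\nu(K^2)}{\hat F(0)^2}.$$

The identity

$$\hat\sigma_{-i}^2(X_i)-\hat s(U_i)=\frac{K(0)\{\hat s(U_i)-\hat\epsilon_i^2\}}{N\hat F(U_i)-K(0)}$$

shows that $N\hat V_4=\hat\nu(K^2\hat s)/\hat F(0)^2+O_p(N^{-1})$. By (A.1)–(A.3) and (A.5),

$$\begin{aligned}\sqrt N\Big\{\hat\nu(K^2\hat s)-\int K^2(\mathcal SR)\lambda\Big\}&=G(K^2\mathcal SR)+\hat\nu\big(K^2\sqrt N(\hat s-\mathcal SR)\big)\\&=G(K^2)+G\big((K^2*K)\eta\big)+o_p(1).\end{aligned}$$

Now linearize the four ratios, using $\sqrt N\{\hat F(0)-F(0)\}=G(K)$, $F(0)\to_p1$ and $\mathcal SR(0)\to_p1$. This yields

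$$Z_{n,0}=G(Ke)+o_p(1),\qquad Z_{n,l}=G(L_l\eta+D_l)+o_p(1).\tag{A.6}$$

Lemma 3(b) and the Cramér-Wold device give the joint limit. The statement on $t$-ratios follows from $N\hat V_l\to_p\mu_2$. ∎

**Proof of Theorem 2.** Keep the same normalization. By Step 2, $|\tilde\epsilon_i-e_i|\le o_p(1)(1+|e_i|)$ uniformly over $U_i\in B_2$. Uniformly over $U_i\in B_1$, we have $\hat b_i=o_p(1)$ and $\max_j|w_j(X_i)|=O_p(N^{-1})$.

Put $\xi_i=v_i\tilde\epsilon_i$, so that $\hat\epsilon_i^*=\xi_i+\hat b_i-\sum_jw_j(X_i)\xi_j$. Expanding the square gives

$$N^2\hat F(0)^2(\hat V_5^*-\hat V_5)=\sum_iK^2(U_i)\tilde\epsilon_i^2(v_i^2-1)+\sum_ja_j\xi_j+\sum_{j,k}a_{jk}\xi_j\xi_k.$$

The sums run over points with $U_j,U_k\in B_2$. The coefficients depend only on the data and satisfy $\max|a_j|=o_p(1)$ and $\max|a_{jk}|=O_p(N^{-1})$.

Over these points, $\sum_j\tilde\epsilon_j^2=O_p(N)$. So the linear term has conditional variance $o_p(N)$. The diagonal part of the quadratic term has conditional absolute mean $O_p(1)$, and its off-diagonal part has conditional second moment $O_p(1)$.

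By Lemma 3(c),

$$N^{-1}\sum_iK^4(U_i)\tilde\epsilon_i^4\to_p\mu_4\kappa_4,\qquad N^{-1}\max_iK^4(U_i)\tilde\epsilon_i^4\to_p0.$$

The Lindeberg theorem therefore applies conditionally to the first sum divided by $\sqrt N$. ∎

**Proof of Theorem 3.** Partition $\mathbb R^d$ into congruent cubes of diameter $\delta_n$. For a cube $C$ with centre $z_C$, put

$$T_C=\lfloor\log n\cdot\log N_n(z_C)\rfloor\quad\text{if }1\le N_n(z_C)\le n^2,$$

and $T_C=0$ otherwise. At $x\in C$, use $T=T_C$ and $\tilde N=\exp(T_C/\log n)$.

Since $N\int_B\lambda\le n$, Assumption 3.3 gives $N=O_p(n)$. Together with $N\to_p\infty$ and (3.1), this shows that $\tilde N/N\to_p1$ for almost every $x\in A$.

The variable $T_C$ takes at most $1+2\log^2n$ values. The variables $H_i$ that Lemma 2 associates with $T_C$ are the same for all $x\in C$, and $\int1\{X_i\in x+hB\}\,dx=|B|h^d$. Hence

$$\int_CE\,\mathcal I_n(x)\,dx\le|B|h^d\sum_iEH_i\le q|B|h^d\log(1+2\log^2n).$$

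Only $O(\delta_n^{-d})$ cubes meet $A$, so

$$\int_AE\,\mathcal I_n(x)\,dx\le C_0(h/\delta_n)^d\log\log n\to0.\tag{A.7}$$

Every subsequence thus has a further subsequence along which Assumption 3.5 holds at almost every $x\in A$. Along it, Theorems 1 and 2 and bounded convergence give the assertions. They therefore hold along the full sequence. ∎

**Proof of Theorem 4.** *Sufficiency in (a).* Since $\varphi(z)\le C_0\int_{B_1}\varphi(z+u)\,du$, the density $\varphi$ is bounded and vanishes at infinity. Also,

$$|\log\Lambda_n(z)-\log\Lambda_n(x)|\le C_0|z-x|.$$

So Assumptions 3.2–3.4 hold at every $x$ under every admissible rule. Apply Theorem 3 with $\delta_n=(h^d\log\log n)^{1/(2d)}$.

*Stopped designs.* For a stopping time $\tau\in[1,n]$, let $g_i=0$ for $i\le\tau$ and $g_i=z_n$ afterwards. Choose $z_n$ so far away that $n\varphi(z-z_n)\le e^{-n}$ for $|z|\le n$. With probability tending to one, no observation after $\tau$ falls in $W$. Those observations change $\Lambda_n$ on $W$ by at most $e^{-n}$. Up to $o_p(1)$, therefore, $Z_n$ may be computed from the first $\tau$ observations with $\Lambda_n=\tau\varphi$.

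*Necessity in (a).* We adapt the classical optional stopping argument (see Robbins, 1952). Suppose that $h^d\log\log n\ge c>0$ along a subsequence, and use $g_i=0$ off that subsequence. Take the errors from one infinite i.i.d. sequence. Put $\eta_i=e_i^2-1$ and $\omega^2=\kappa_4-1$. Let $\tau$ be the first $k\in[\sqrt n,n]$ at which

$$\sum_{i\le k}\eta_i\ge\tfrac12\omega\sqrt{k\log\log n},\tag{A.8}$$

and let $\tau=n$ if there is none. The stopped design is admissible, because $\sqrt n\,h^d\to\infty$ on the subsequence.

We claim that (A.8) occurs with probability tending to one. By Strassen (1964), on a suitable space $\sum_{i\le k}\eta_i=\omega\mathbb W(k)+o(\sqrt{k\log\log k})$ almost surely, for a standard Brownian motion $\mathbb W$. There are $J\asymp\log n$ variables $2^{-j}\mathbb W(4^j)$ with $4^j\in[\sqrt n,n]$. They are standard normal with correlations at most $1/2$. By Slepian's inequality, their maximum stochastically dominates

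$$2^{-1/2}\Big(\xi_0+\max_{1\le j\le J}\xi_j\Big)=(1+o_p(1))\sqrt{\log\log n},$$

where the $\xi_j$ are independent standard normal. This proves the claim.

Now condition on all the errors. Let $\bar e$ and $\bar\eta$ be averages over $i\le\tau$, and put $s_e^2=1+\bar\eta-\bar e^2$. The first $\tau$ observations satisfy (1.1) with

$$m'=m+\bar e\sigma,\qquad\sigma'=s_e\sigma,\qquad e_i'=(e_i-\bar e)/s_e.$$

Conditionally, the regressors are i.i.d., and $\tau$ and the $e_i'$ are constants. The $e_i'$ have empirical mean zero and variance one exactly. By the strong law, Assumptions 3.2–3.5 hold for almost every error sequence, with constant $T$. Theorem 1 shows that $Z_n'$, centred using $m'$ and $\sigma'$, converges to $\mathcal N(0,\Omega)$ conditionally, and hence unconditionally.

The law of the iterated logarithm gives $\bar e=O(\sqrt{\log\log n/\tau})$ almost surely. This is $O(\bar\eta)$ when (A.8) occurs. In that case, uniformly on $B_2$,

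$$R'-R=(s_e^2-1)\sigma_h^2+o(|\bar e|)=\bar\eta\,\{\sigma^2(x)+o(1)\}.$$

Since $\bar v_l$ is linear in $R$,

$$Z_{n,l}-Z_{n,l}'=\{\mu_2\sigma^2(x)+o_p(1)\}\sqrt{\tau h^d\varphi(x)}\;\bar\eta+o_p(1).$$

By (A.8), the right side exceeds a positive constant with probability tending to one. As $\Omega_{ll}>0$, we get $\liminf P(Z_{n,l}>0)>1/2$ along the subsequence, for every $x$ and $l=1,\dots,4$. Fatou's lemma shows that the integrated distance does not tend to zero.

For $Z_{n,0}$, use $e_i$ in place of $\eta_i$ and $\omega=1$ in (A.8). The same argument applies, because $\bar m'-\bar m=\bar e\{\sigma(x)+o(1)\}$.

*Part (b).* Stop at $\lfloor n/2\rfloor$ if the statistic $Z_{n,1}(x)$ computed from that half sample is positive, and at $n$ otherwise. Apply (A.6) to the half and full i.i.d. samples. The limit is

$$\xi_11\{\xi_1>0\}+2^{-1/2}(\xi_1+\xi_2)1\{\xi_1\le0\},$$

where $\xi_1,\xi_2$ are independent $\mathcal N(0,\Omega_{11})$. It has no atom at zero and is positive with probability $1/2+1/8$. ∎

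**Proof of Theorem 5.** For (a), take $T$ constant and $\tilde N=a_nh^d$.

For (b), fix $\varepsilon>0$. The variable $\log\mathcal L$ can be approximated in probability by bounded Lipschitz functions of finitely many Brownian increments. By the joint convergence, there is such a function $\theta$ of the corresponding $\mathbb W_n(s,t)$ with

$$\limsup_nP\{|\log(\Lambda_n(x)/a_n)-\theta|\ge\varepsilon\}\le\varepsilon.$$

Given $\mathcal F_n$, draw an integer $T$ with probabilities

$$P(T=t\mid\mathcal F_n)=\cos^2\{\pi(\theta/\varepsilon-t)/2\}\,1\{|\theta/\varepsilon-t|<1\}.$$

Then $|\varepsilon T-\theta|\le\varepsilon$. The vector of square roots of these probabilities is Lipschitz in $\theta$, in the $\ell^2$ norm.

Replace $\zeta_{i-q+1},\dots,\zeta_i$ by independent copies and use the joint convexity of squared Hellinger distance. This gives, in the notation of Lemma 2,

$$H_i\le C_\varepsilon n^{-1}\sum_{r=0}^{q-1}(1+|\zeta_{i-r}|^2).$$

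Assumption 3.3 implies $n^{-1}\sum_iEI_i\to0$. Uniform integrability of $|\zeta_i|^2$ then gives $E\mathcal I_n\le\sum_iE[I_iH_i]\to0$. Put $\tilde N=a_nh^de^{\varepsilon T}$ and let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly.

For (c), construct the variables $T_C$ of the proof of Theorem 3 from the process $X^\circ$. Let $\mathcal I_n^\circ(z)$ be the resulting information at $z$. The bound (A.7) does not use Assumptions 3.2–3.4, so $\iota_n(z)=E\mathcal I_n^\circ(z)$ tends to zero in $L^1$ on bounded sets.

Take $T=(C,T_C)$, where $C$ is the cube containing $x-X_0$, and put $\tilde N=\exp(T_C/\log n)$. As before, (3.1) gives $\tilde N/N\to_p1$. By independence, $E[\mathcal I_n\mid X_0]=\iota_n(x-X_0)$. This tends to zero in probability because $X_0$ has a fixed density. ∎

**Proof of Corollary 1.** Taylor expansion and the symmetry of $K$ give $m_h-\mathcal Sm_h=O_p(h^s)$ on $B_2$, so $R=\sigma_h^2+O_p(h^{2s})$. For $a\in\{K,K^2\}$ and $g\in\{\ell,\sigma^2\ell\}$,

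$$\int a(u)g(x+hu)\,du=g(x)\int a+h^2[a;g]+O_p(h^3).$$

Likewise, $\mathcal S\sigma_h^2=\sigma_h^2+h^2\beta_0+O_p(h^3)$ on $B_1$. Substitution yields

$$\bar v_l=\mu_2\sigma^2(x)+h^2\beta_l+O_p(h^3+h^{2s}).$$

Finally, apply Step 2 both to $y$ and to $m_h$. It shows that $\hat m(z)$ and $\sum_jw_j(z)m(X_j)$ are within $O_p(h^s+N^{-1/2})$ of $m(z)$, uniformly on $x+hB_2$. Hence $\hat b_i=O_p(h^s+N^{-1/2})$ and $\sqrt N\,\hat b_i^2=o_p(1)$, uniformly over $U_i\in B_1$. ∎

## B. Auxiliary Lemmas

**Lemma 1.** *Let $(\mathcal G_i)$ be a filtration and fix $r\ge0$. Let $z_i$ be $\mathcal G_{i+r}$-measurable, put $\bar z_i=E[z_i\mid\mathcal G_{i-q}]$, and let $a>0$ be $\mathcal G_{1-q}$-measurable.*

*(a) If $0\le z_i\le1$, then $\sum z_i\le2\sum\bar z_i+O_p(1)$ and $\sum\bar z_i\le2\sum z_i+O_p(1)$.*

*(b) If $z_i\ge0$ and $\sum\bar z_i=O_p(a)$, then $\sum z_i=O_p(a)$.*

*(c) If $\sum E[z_i^2\mid\mathcal G_{i-q}]=O_p(a^2)$, then $\sum(z_i-\bar z_i)=O_p(a)$.*

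*Parts (b) and (c) also hold with $o_p$ throughout.*

**Proof of Lemma 1.** Split the indices into residue classes modulo $q+r$. Within each class, the conditioning is one step back.

For (a), the conditional means of $e^{z_i}$ and $e^{-z_i}$ are at most $e^{2\bar z_i}$ and $e^{-\bar z_i/2}$. Thus $\exp\sum(z_i-2\bar z_i)$ and $\exp\sum(\bar z_i/2-z_i)$ have mean at most one, and Markov's inequality applies.

For (b) and (c), divide by $a$ and stop just before the predictable sum exceeds a level $b$. The stopped sum has mean at most $b$ in (b), and second moment at most $b$ in (c). Apply Markov's inequality, with $b$ large for $O_p$ and small for $o_p$. ∎

**Lemma 2.** *Let $T$ be countably valued. Put $\Pi_i(t)=P(T=t\mid\mathcal F_i)$ and*

$$H_i=\sum_t\Big(\sqrt{\Pi_i(t)}-\sqrt{\Pi_{i-q}(t)}\Big)^2.$$

*Then $E\mathcal I_n\le\sum_iE[I_iH_i]$. If $T$ takes at most $J$ values, then $\sum_iEH_i\le q\log J$.*

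**Proof of Lemma 2.** Let $\Pi_i^\circ(t)=E[\Pi_i(t)\mid\mathcal F_{i-q},X_i,e_i]$. On $\{T=t\}$, Bayes' formula gives $dP_i'/dP_i=\Pi_i^\circ(t)/\Pi_{i-q}(t)$, viewed as a function of $(X_i,e_i)$. So the $i$th term of $\mathcal I_n$ has expectation

$$E\Big[I_i\sum_t\Big(\sqrt{\Pi_i^\circ(t)}-\sqrt{\Pi_{i-q}(t)}\Big)^2\Big].$$

The map $z\mapsto(\sqrt z-\sqrt a)^2$ is convex, so Jensen's inequality proves the first claim.

Next, $H_i$ is at most the Kullback-Leibler divergence of $\Pi_i$ from $\Pi_{i-q}$. The expectation of that divergence is the conditional entropy of $T$ given $\mathcal F_{i-q}$, minus its conditional entropy given $\mathcal F_i$. These differences telescope to at most $\log J$ in each residue class modulo $q$. ∎

**Lemma 3.** *Let Assumptions 3.1 and 3.3–3.5 hold.*

*(a) For $j\in\{0,1,2\}$ and deterministic Borel functions $w=w_n(u)$ with $|w|\le1$, the process $G(kwe^j)$, $k\in\mathcal K$, is uniformly $O_p(1)$ and asymptotically equicontinuous in the supremum norm.*

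*(b) Let $\psi=\sum_{j=0}^2g_j(u)e^j$ with fixed bounded Borel $g_j$. Then $G(\psi)\to_d\mathcal N(0,\Sigma)$, where $\Sigma=\sum_{j,k}\kappa_{j+k}\int_Bg_jg_k$ and $\kappa_0=1$.*

*(c) For fixed bounded Borel $g$, $\hat\nu(ge^4)\to_p\kappa_4\int_Bg$. Also, $\max_iI_ie_i^4=o_p(N)$.*

**Proof of Lemma 3.** Write $E_i'$ for expectation given $\mathcal F_i$ and $T$. In this enlarged filtration, $\tilde N$ is known from the start, so Lemma 1 applies with powers of $\tilde N$ as the scale $a$. Replacing $\tilde N$ by its maximum with a slowly diverging constant, we may assume that $\tilde N\ge n_0$ for a deterministic $n_0=n_0(n)\to\infty$.

*Change of filtration.* Let $M=N\nu$, and let $M'$ be the same measure built from the $P_i'$. For $a,b\ge0$,

$$b\le2a+2(\sqrt b-\sqrt a)^2,\qquad|b-a|\le2\sqrt a\,|\sqrt b-\sqrt a|+(\sqrt b-\sqrt a)^2.$$

With the Cauchy-Schwarz inequality, these give, pathwise and for all bounded $\psi\ge0$,

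$$M'(\psi)\le2M(\psi)+2\|\psi\|_\infty\mathcal I_n,\qquad|M'-M|(\psi)\le2\sqrt{M(\psi^2)\,\mathcal I_n}+\|\psi\|_\infty\mathcal I_n.\tag{B.1}$$

Put $\chi=1\{e^4\le\tilde N\}$ and $b(e)=(1+e^2)\chi\le2\sqrt{\tilde N}$. Assumptions 3.3 and 3.4 give $\nu(1+e^4)=O_p(1)$ and $\nu(e^4(1-\chi))=o_p(1)$. Together with (B.1), this implies

$$M'(1-\chi)=o_p(1),\qquad M\big((1+e^2)(1-\chi)\big)+|M'-M|(b)=o_p(\sqrt N),\qquad M'(b^2)=O_p(N).$$

By Lemma 1(b), with probability tending to one no observation in $W$ is truncated by $\chi$. Define

$$G'(\psi)=\tilde N^{-1/2}\sum_i\big\{I_i\psi(U_i,e_i)-E_{i-q}'[I_i\psi(U_i,e_i)]\big\}.$$

Assumption 3.4 lets us replace $\nu$ by $\nu^0$. We obtain, uniformly over $|g|\le1$ and $j\le2$,

$$G(ge^j)=(\tilde N/N)^{1/2}G'(ge^j\chi)+o_p(1).\tag{B.2}$$

*Part (a).* Fix a residue class modulo $q$, and let $d_i$ be the summands of $G'(ge^j\chi)$ in that class. They are martingale differences. With $b_i=I_ib(e_i)$,

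$$\sum(d_i^2+E_{i-q}'d_i^2)\le\|g\|_\infty^2\,\Gamma,\qquad\Gamma=\tilde N^{-1}\sum_i(2b_i^2+3E_{i-q}'b_i^2).$$

Lemma 1(b) gives $\Gamma=O_p(1)$. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ yields

$$E\exp\Big\{\theta\sum d_i-\frac{\theta^2}2\sum(d_i^2+E_{i-q}'d_i^2)\Big\}\le1,\qquad\theta\in\mathbb R.$$

Consequently, for every $c>0$,

$$P\Big(\Big|\sum d_i\Big|>t,\ \Gamma\le c\Big)\le2\exp\{-t^2/(2c\|g\|_\infty^2)\}.$$

Taking $g=(k-k')w$ shows that the process indexed by $\mathcal K$, multiplied by $1\{\Gamma\le c\}$, has sub-Gaussian increments in the supremum norm.

A product of $r$ factors $k_v$ is bounded by $2^{-r}$ and is Lipschitz in $(v_1,\dots,v_r)$, uniformly in $r$. The $\varepsilon$-entropy of $\mathcal K$ is therefore $O(\log^2(2/\varepsilon))$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the expected modulus of continuity at $\delta\le1$ by $C_0\sqrt c\int_0^\delta\log(2/\varepsilon)\,d\varepsilon$, and bounds the expected supremum by $C_0\sqrt c$. Sum over the $q$ classes, take $c$ large, and use (B.2).

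*Part (b).* Put $\pi_i'=P_i'(W\times\mathbb R)$, and let terms with an index outside $1,\dots,n$ be zero. By (B.1) and Lemma 1(a), both $\sum\pi_i'$ and $\sum I_i$ are $O_p(N)$. For $0\le r<q$,

$$\sum_iI_i\pi_{i+r}'\le2\max_iP_i(W\times\mathbb R)\sum_iI_i+2\mathcal I_n=o_p(N).$$

Assumption 3.3 and Lemma 1(a) now imply

$$J_n:=\sum_i\sum_{r=0}^{q-1}E_{i-q}'\big[I_i(I_{i+r}1\{r>0\}+\pi_{i+r}')\big]=o_p(N).$$

Choose $c_n\to\infty$ so slowly that $c_n^8/n_0\to0$ and $c_n^4J_n/N\to_p0$. Put $\chi_0=1\{|e|\le c_n\}$. By (B.1) and Assumption 3.4,

$$M'\big(e^4(\chi-\chi_0)\big)=o_p(N).\tag{B.3}$$

Lemma 1(c) then gives $G'(\psi(\chi-\chi_0))=o_p(1)$.

It remains to treat $\xi_i=I_i\psi(U_i,e_i)\chi_0(e_i)$. These satisfy $|\xi_i|\le\gamma I_i$ with $\gamma=C_0c_n^2$. Put $\partial_t=E_t'-E_{t-1}'$ and $d_t=\sum_{i=t}^{t+q-1}\partial_t\xi_i$. Then

$$G'(\psi\chi_0)=\tilde N^{-1/2}\sum_td_t$$

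is a sum of martingale differences bounded by $2q\gamma/\sqrt{n_0}\to0$. Its quadratic variation is determined by

$$\sum_td_t^2=\sum_iz_{ii}+2\sum_{i<l<i+q}z_{il},\qquad z_{il}=\sum_{t=l-q+1}^i\partial_t\xi_i\;\partial_t\xi_l.$$

Each $z_{il}$ is known at time $i$. Orthogonality of martingale differences gives

$$E_{i-q}'z_{il}^2\le4q\gamma^4\pi_i',\qquad E_{i-q}'z_{il}=E_{i-q}'\big[\xi_i(\xi_l-E_{l-q}'\xi_l)\big].$$

Apply Lemma 1(c) for each value of $l-i$, and then (B.1). We obtain

$$\sum_td_t^2=M'(\psi^2\chi_0)+O(\gamma^2J_n)+O_p(\gamma^2\sqrt N)=N\nu(\psi^2\chi_0)+o_p(N).$$

By Assumptions 3.3 and 3.4, $\nu(\psi^2\chi_0)\to_p\Sigma$.

A martingale difference array whose terms are bounded by constants tending to zero, and whose sum of squares tends in probability to a constant $\Sigma$, has sum converging to $\mathcal N(0,\Sigma)$. This is Hall and Heyde (1980, Theorem 3.2); no nesting of filtrations is needed for a constant limit. With (B.2), this proves (b).

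*Part (c).* No observation is truncated by $\chi$ with probability tending to one. So (B.3) and Lemma 1(b) give $\hat\nu(e^4(1-\chi_0))=o_p(1)$. By Lemma 1(c) and (B.1),

$$\hat\nu(ge^4\chi_0)-\nu(ge^4\chi_0)=O_p(c_n^4/\sqrt N)=o_p(1).$$

Assumptions 3.3 and 3.4 now give the first claim. The second follows from $\max_iI_ie_i^4\le c_n^4+N\hat\nu(e^4(1-\chi_0))$. ∎
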